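# Global Convergence of Oja's Subspace Flow with Infinitely Many Neurons: Counterexamples and an Exact Spectral Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—In finite dimensions, Oja's subspace flow converges from every initial weight matrix, even if the covariance has multiple eigenvalues. We determine how far this property extends. For a bounded covariance operator on a real separable Hilbert space, every neuron converges from every bounded initial weight operator if and only if the spectrum has no positive accumulation point and no positive multiple eigenvalue lies below an eigenvalue of infinite multiplicity. With three eigenvalues, the outer two of infinite multiplicity, and suitable orthonormal initial weights, a neuron can follow any prescribed finite-energy path on the unit sphere of the middle eigenspace. The effect is also present in finite networks. For fixed distinct eigenvalues and orthonormal initial weights, we find the exact order $(L/\delta)^2$ of the number of neurons needed to carry one neuron through an angle $L\ge8\delta$ of an interior eigenspace with accuracy $\delta\le1/2$.**

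***Index Terms*—Global convergence, Hilbert space, multiple eigenvalues, Oja's subspace algorithm.**

## I. Introduction

A layer of linear neurons can learn the principal subspace of its input by a Hebbian rule. The best-known symmetric rule is Oja's subspace algorithm [1], [2], whose averaged dynamics is

$$\dot W=(I-WW^T)CW,\qquad W(0)=W_0. \tag{1}$$

Here $C\ge0$ is the input covariance, and each of the $p$ columns of $W$ holds the weights of one neuron.

Yan, Helmke, and Moore [3] solved (1) up to an orthogonal factor. Chen, Hua, and Yan [4] established convergence while allowing a rank-deficient $W_0$ and a covariance that is singular or has multiple eigenvalues. Later work treats nonsymmetric matrices [5], the orthogonal factor [6], and high-dimensional limits [7]. On Hilbert space, convergence theorems are available for Toda and QR dynamics [8], [9] and for bracket flows of Hilbert–Schmidt operators [10]. In the QR algorithm, however, each column is affected only by the finitely many columns before it. In (1), all columns interact.

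The exponential rate in [4] is a difference of two distinct eigenvalues, so it does not deteriorate as their multiplicities grow. This suggests that convergence should persist for infinite multiplicities, such as those of a stationary time series with a piecewise constant spectral density. We show that it does not, and we answer three questions.

1) For which covariance operators does (1) converge from all bounded initial weights? The Main Theorem gives a necessary and sufficient condition, which every compact covariance meets.
2) How badly can convergence fail? Theorem 1 shows that, between two eigenvalues of infinite multiplicity, finite energy is the only constraint on the asymptotic motion of a neuron in an eigenspace.
3) How many neurons does the effect need? Theorem 2 gives matching upper and lower bounds for orthonormal initial weights.

To our knowledge, these questions have not been answered before. All results concern the differential equation and worst-case initial weights.

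Our constructions use the principle that a turn through a small angle $\phi$ costs only $O(\phi^2)$. This principle underlies the divergent products of projections of Paszkiewicz, Kopecká, and Müller [11]–[13], from which we also take the device of following successive quarter circles. There, the order of the projections is chosen freely. Here, the whole motion must be encoded in the initial value of one autonomous equation. Obtaining a limit from two square-integrable bounds, as we do in the Appendix, is an idea from Kato's smoothness theory [14].

Section II represents the solutions and states the tracking theorem. Section III contains the criterion and the bounds for finite networks. Examples follow in Section IV and conclusions in Section V.

## II. Representation of Solutions

We use the following notation.

- $\mathcal H$ is a real separable Hilbert space with norm $|\cdot|$, and $C\ge0$ is a bounded self-adjoint operator on it. Adjoints are written as transposes.
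- $W(t)$ is a bounded operator from $\mathcal N$ to $\mathcal H$, where $\mathcal N=\mathbb R^p$, or $\mathcal N=\ell^2$ if $p=\infty$.
- A *neuron* is a path $w(t)=W(t)v$ with $|v|=1$. If $R$ is orthogonal, then $WR$ also solves (1), so any neuron can be made the first column.
- A solution *converges* if every neuron converges in norm as $t\to\infty$.
- $A(t)=W^TCW$ is the output covariance.
- $K$ is a positive constant that may change from line to line.

The next formula is the representation of [3], [4], with the orthogonal factor absorbed into a linear equation (compare [6]). We verify it for operators.

**Theorem A:** Let $H(t)=I+W_0^T(e^{2tC}-I)W_0$, and let $S$ solve $H\dot S=-\frac12\dot HS$ with $S(0)=I$. Then, for all $t\ge0$,

$$W=e^{tC}W_0S,\qquad S^THS=I,\qquad \dot S=-SA. \tag{2}$$

*Proof:* Since $H\ge I$, the operator $S$ exists for all $t\ge0$ and is invertible. The derivative of $S^THS$ vanishes, so $H^{-1}=SS^T$. For $W=e^{tC}W_0S$ we have $\frac12S^T\dot HS=W^TCW$. Hence $\dot S=-SW^TCW$, and $W$ solves (1). □

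In particular, $W(t)$ depends norm-continuously on $W_0$ on bounded time intervals. We next extend $W$ to an operator with orthonormal columns. Fix $\theta\in[0,1)$ with $(1-\theta)\|W_0\|^2\le1$, taking $\theta=0$ if $\|W_0\|\le1$. On $\mathcal H\oplus\mathcal N$, put $\hat C=C\oplus0$ and

$$\Psi(t)=\begin{bmatrix}(I-\theta e^{-2tC})^{1/2}W(t)\\ (I-(1-\theta)W_0^TW_0)^{1/2}S(t)\end{bmatrix},\qquad h_t(\lambda)=\left(\frac{e^{2\lambda t}-\theta}{1-\theta}\right)^{1/2}.$$

Let $D(t)=\hat C(I-\theta e^{-2t\hat C})^{-1}$. Write $V_t$ for the range of $\Psi(t)$, and set $P=\Psi\Psi^T$ and $\psi=\Psi v$.

**Lemma 1:** We have $\Psi^T\Psi=I$ and $V_t=h_t(\hat C)V_0$. Moreover,

$$\dot\Psi=D\Psi-\Psi A=(I-P)D\Psi,\qquad \dot A=2\dot\Psi^T\dot\Psi+\Psi^T\dot D\Psi. \tag{3}$$

*Proof:* Substitution of (2) gives $\Psi^T\Psi=S^THS$, $\Psi(t)=h_t(\hat C)\Psi(0)S(t)$, and $\Psi^TD\Psi=A$. Differentiating the last two identities gives (3). □

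It follows that $\|W(t)\|\le(1-\theta)^{-1/2}$. Since $\dot\psi\perp V_t$, every vector $x$ satisfies

$$|\langle x,\dot\psi(t)\rangle|\le \operatorname{dist}(x,V_t)\,|\dot\psi(t)|. \tag{4}$$

If $W_0$ has orthonormal columns, the second block of $\Psi$ vanishes. We then identify $\Psi$ with $W$, and (3) gives

$$\frac{d}{dt}\langle w,Cw\rangle=2|\dot w|^2. \tag{5}$$

**Lemma 2:** For every bounded $W_0$, the operator $A(t)$ has a strong limit $A_\infty$, whose spectrum is contained in that of $\hat C$. For every $v$,

$$\int_0^\infty|\dot\psi|^2dt<\infty,\qquad \hat C\psi(t)-\Psi(t)A_\infty v\to0. \tag{6}$$

If $A_\infty v=0$, then $w$ is constant and $Cw=0$.

*Proof:* For $\lambda>0$, the function $d=\lambda/(1-\theta e^{-2\lambda t})$ has derivative

$$\dot d=-\frac{2\theta\lambda^2e^{2\lambda t}}{(e^{2\lambda t}-\theta)^2}.$$

The inequalities $e^x-1\ge x$ and $\sinh x\ge x$ for $x\ge0$ therefore give

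$$\|D-\hat C\|\le\frac1{2t},\qquad 0\le-\dot D\le\frac{I}{2t^2},\qquad -\dot D\le\frac\theta tD. \tag{7}$$

By (3), the derivative of $A(t)-I/(2t)$ is at least $2\dot\Psi^T\dot\Psi$. Since $A$ is bounded, the strong limit exists, the integral in (6) is finite, and

$$A(t)\le A_\infty+I/(2t).$$

As $\ddot\psi$ is bounded for $t\ge1$, we have $\dot\psi\to0$. Together with (3) and (7), this proves the limit in (6). Consequently, $|(A_\infty-\lambda)v|=\lim|(\hat C-\lambda)\psi(t)|$ for real $\lambda$, which proves the spectral inclusion.

The last inequality in (7) shows that $t^\theta A(t)$ is nondecreasing. If $A_\infty v=0$, then for $t\ge1$,

$$\langle v,A(1)v\rangle\le t^\theta\langle v,A(t)v\rangle\le t^{\theta-1}/2.$$

Letting $t\to\infty$ gives $Cw(1)=0$. By uniqueness for the linear equation $\dot w=(I-WW^T)Cw$, the neuron is constant. □

Thus the output covariance always settles. The next theorem shows that the weights need not.

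**Theorem 1:** Let $\lambda_1>\lambda_2>\lambda_3\ge0$ be eigenvalues of $C$, with eigenspaces $\mathcal H_1,\mathcal H_2,\mathcal H_3$. Let $\gamma(t)$, $t\ge0$, be a locally absolutely continuous path on the unit sphere of $\mathcal H_2$, with energy

$$0<\mathcal E=\int_0^\infty|\dot\gamma|^2dt<\infty.$$

Let $N$ be either $\infty$ or a positive integer such that $\gamma$ is constant on $[N,\infty)$. Suppose that $\dim\mathcal H_1,\dim\mathcal H_3\ge N+1$. Then there is a $W_0$ with $N+1$ orthonormal columns such that the first column $w(t)$ of the solution satisfies

$$\sup_{t\ge0}|w(t)-\gamma(t)|\le K\sqrt{\mathcal E},\qquad \lim_{t\to\infty}|w(t)-\gamma(t)|=0. \tag{8}$$

The constant $K$ depends only on $\lambda_1,\lambda_2,\lambda_3$.

The proof is given in the Appendix.

## III. Main Results

**Main Theorem:** The solution of (1) converges for every $p\le\infty$ and every bounded $W_0$ if and only if both of the following conditions hold:

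a) the spectrum of $C$ has no positive accumulation point;

b) no positive eigenvalue of multiplicity at least two is smaller than an eigenvalue of infinite multiplicity.

*Proof of sufficiency:* By a) and Lemma 2, $A_\infty$ has countable spectrum, so its eigenvectors span a dense subspace. Since $W(t)$ is uniformly bounded, it is enough to consider unit vectors with $A_\infty v=\lambda v$. Lemma 2 settles the case $\lambda=0$.

Let $\lambda>0$. Then $\lambda$ is an eigenvalue of $\hat C$ at a distance $g>0$ from the rest of its spectrum. Let $\pi$ and $\pi_+$ be the spectral projectors for $\{\lambda\}$ and $(\lambda,\infty)$. By (6),

$$(I-\pi)\psi(t)\to0. \tag{9}$$

It suffices to show that $\psi$ converges, because the definition of $\Psi$ then shows that $w$ has the same limit. If $\lambda$ is simple, the continuous unit path $\psi$ approaches a set of two points, and hence converges.

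If $\lambda$ is multiple, then a) and b) imply that $\pi_+$ has finite rank. Put

$$V_0'=V_0\cap\ker\pi_+,\qquad F=V_0\ominus V_0'.$$

The space $F$ is finite-dimensional, and $\pi_+$ is injective on it. Since $h_t$ is an increasing function, $|f|\le K|\pi_+f|$ holds for all $f\in h_t(\hat C)F$, uniformly in $t$. Write

$$\psi(t)=y(t)+f(t),\qquad y(t)\in h_t(\hat C)V_0',\quad f(t)\in h_t(\hat C)F.$$

Then $\pi_+f=\pi_+\psi\to0$, so $f\to0$. With $x(t)=\pi y(t)$, it follows from (9) that $x(t)-\psi(t)\to0$.

For $r\ge t$, the space $V_r$ contains

$$\frac{h_t(\lambda)}{h_r(\lambda)}\,h_r(\hat C)h_t(\hat C)^{-1}y(t).$$

We have $\pi_+y=0$, and $e^{\nu t}\le h_t(\nu)\le(1-\theta)^{-1/2}e^{\nu t}$ for $\nu\ge0$. Hence this vector is within $Ke^{-g(r-t)}$ of $x(t)$. By (4) and (6),

$$\sup_{t'\ge t}|\langle x(t),\psi(t')-\psi(t)\rangle|\le K\int_t^\infty e^{-g(r-t)}|\dot\psi(r)|\,dr\to0.$$

Thus $\langle\psi(t),\psi(t')\rangle\to1$ uniformly in $t'\ge t$, and $\psi$ converges.

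*Proof of necessity:* If a) fails, consider the largest accumulation point $\mu>0$. The spectral points above it are isolated, and so are eigenvalues. Therefore, whenever a) or b) fails, one of the following three cases occurs.

*Case 1: Condition b) fails.* Apply Theorem 1 to $C\oplus0$ on $\mathcal H\oplus\ell^2$. Take for $\lambda_1>\lambda_2$ the eigenvalues that violate b), and let $\lambda_3=0$ and $N=\infty$. Let $\gamma$ run around a great circle with speed $1/(1+t)$. The $\mathcal H$-block of the resulting solution solves (1) for $C$. By (8), it does not converge.

*Case 2: Spectral points increase strictly to some $\mu>0$.* Surround them by open intervals with disjoint closures. Choose a unit vector $w_0$ in the sum of the corresponding spectral subspaces, with a nonzero component in each. For $p=1$, the solution is $e^{tC}w_0/|e^{tC}w_0|$. Each of its components tends to zero while its norm remains one, so it does not converge.

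*Case 3: Eigenvalues decrease strictly to some $\mu>0$.* Choose a unit eigenvector for each, and split these vectors into two infinite families. Call the first family $e_0,e_1,\ldots$, with eigenvalues $\mu+a_s$. The second family will be used at the end.

We first work with a model operator $C_0$. Its space has an orthonormal basis consisting of the $e_s$ and further vectors $u_1,u_2,\ldots$, and

$$C_0e_s=(\mu+a_s)e_s,\qquad C_0u_m=\mu u_m.$$

Join each $u_m$ to $u_{m+1}$ by a quarter circle, and divide it into finitely many equal arcs. List all division points, including the $u_m$, in order as $\gamma_0=u_1,\gamma_1,\ldots$. Since $\cos^n(\pi/2n)\to1$, the divisions can be made so fine that

$$\prod_{s\ge0}\langle\gamma_s,\gamma_{s+1}\rangle>1/2.$$

We consider initial operators whose column $s$ is $\alpha_s\gamma_s+\beta_se_s$, where $0\le\alpha_s,\beta_s\le2^{-s-2}$. They have norm at most one, so $\theta=0$. Let $w$ denote column $0$ of the solution.

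Define the *leading vector* of column $s$ to be $e_s$ if $\beta_s>0$, and $\gamma_s$ if $\beta_s=0<\alpha_s$. Applying $e^{t\hat C_0}$ to column $s$ of $\Psi(0)$ shows that the distance from the leading vector to $V_t$ is at most $e^{-a_st}/\beta_s$ or $e^{-\mu t}/\alpha_s$, respectively. These bounds do not involve the other columns. Together with (4), the bound $|\dot\psi|\le\|C_0\|$, and continuity on bounded time intervals, they prove the following fact.

**(F)** If $x$ is the leading vector of a column, then $\lim_{t\to\infty}\langle w(t),x\rangle$ exists and depends continuously on the other columns.

We now choose the coefficients inductively. At stage $s$, the numbers $\alpha_0,\ldots,\alpha_s$ and $\beta_0,\ldots,\beta_{s-1}$ are positive, and all the others are zero. Zero columns remain zero and have no influence. When they are discarded, $V_t$ has dimension $s+1$, so it tends to the span of the leading vectors $e_0,\ldots,e_{s-1},\gamma_s$. Hence $w(t)$ tends to a unit vector $w_s^\infty$ in that span. We maintain the inequality

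$$\langle w_s^\infty,\gamma_s\rangle\prod_{r\ge s}\langle\gamma_r,\gamma_{r+1}\rangle>1/2. \tag{10}$$

It holds at stage $0$, where $w_0^\infty=\gamma_0$.

To reach stage $s+1$, first make $\alpha_{s+1}$ positive. By (F), $\lim_t\langle w(t),w_s^\infty\rangle$ tends to one as $\alpha_{s+1}\to0$. Since $|w|\le1$, a small $\alpha_{s+1}$ brings $\lim_t\langle w(t),\gamma_{s+1}\rangle$ arbitrarily close to

$$\langle w_s^\infty,\gamma_{s+1}\rangle=\langle w_s^\infty,\gamma_s\rangle\langle\gamma_s,\gamma_{s+1}\rangle.$$

Fix such an $\alpha_{s+1}$, and then make $\beta_s$ positive. By (F) applied to column $s+1$, this limit changes arbitrarily little when $\beta_s$ is small. Thus (10) passes to stage $s+1$.

At stage $s$, choose a time $t_s\ge s$ with $\langle w(t_s),\gamma_s\rangle>1/2$. Take each later coefficient small enough to preserve the finitely many strict inequalities already obtained. The initial operators converge in norm to an operator $W_0$, whose solution satisfies

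$$\langle w(t_s),\gamma_s\rangle\ge1/2\qquad\text{for all }s. \tag{11}$$

It remains to pass from $C_0$ to $C_1=C_0+\sum_m\delta_mu_mu_m^T$, with small $\delta_m>0$. Each $u_m$ is orthogonal to all but finitely many $\gamma_s$. Therefore $W_0^Tu_m$ is a finite linear combination of the vectors $W_0^Te_s$. By (2), $y_m(t)=W(t)^Tu_m$ is the same combination of the vectors $e^{-a_st}W(t)^Te_s$. Thus each $y_m$ decays exponentially.

Let $H_1,S_1,W_1$ be the objects of Theorem A for $C_1$ and the same $W_0$, and put $T=S^{-1}S_1$. We have $S^TH_1S=I+X$ and $\frac12S^T\dot H_1S=A+Y$, where

$$X=\sum_m(e^{2\delta_mt}-1)y_my_m^T\ge0,\qquad Y=\sum_m\big((\mu+\delta_m)e^{2\delta_mt}-\mu\big)y_my_m^T.$$

The equation for $S_1$ becomes

$$(I+X)\dot T=(XA-Y)T,\qquad T(0)=I.$$

By dominated convergence, the norms of the $m$th terms of $X$ and $Y$ have integrals over $[0,\infty)$ that tend to zero with $\delta_m$. Hence there are numbers $\bar\delta_m\in(0,1)$ such that

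$$\int_0^\infty(\|C_0\|\,\|X\|+\|Y\|)\,dt\le\log(5/4)$$

whenever $0<\delta_m\le\bar\delta_m$ for all $m$. Gronwall's inequality then gives $\|T(t)-I\|\le1/4$.

Now $W_1=e^{t(C_1-C_0)}WT$. By (11), whenever $\gamma_s=u_m$, column $0$ of $W_1(t_s)$ has inner product at least $1/4$ with $u_m$. Since the $u_m$ are orthonormal, this column has no limit.

Finally, identify the $u_m$ with distinct members of the second family whose eigenvalues $\mu+\delta_m$ satisfy $\delta_m\le\bar\delta_m$. Then $C_1$ is the restriction of $C$ to an invariant subspace, and $W_1$ is a nonconvergent solution of (1). □

*Remark 1:* For compact injective $C$, the form $W(\infty)=G(\infty)R$ of the limit in [4] also survives. Let $\pi,\pi_+$ belong to the $j$th eigenvalue. Let $W_j^*$ equal $\pi W_0$ on $\ker\pi_+W_0$ and zero on its orthogonal complement. The sum $G(\infty)$ of the polar factors of the $W_j^*$ is a partial isometry with kernel $\ker W_0$. Its range is the orthogonal sum of the spaces $\pi V_0'$.

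Lemma 2 and the sufficiency proof show that $W(\infty)$ is a partial isometry with the same kernel and with range contained in this sum. Conversely, if $x\in\pi V_0'$, then $\operatorname{dist}(x,V_t)$ decays exponentially. By (4), $\Psi^Tx$ tends to some $v$, and $W(\infty)v=x$. The two ranges therefore agree, so $W(\infty)=G(\infty)R$ with $R$ orthogonal.

*Remark 2:* The energy condition in Theorem 1 is exact. Suppose that a neuron with orthonormal initial weights approaches the unit sphere of $\mathcal H_2$. By (5), its normalized projection onto $\mathcal H_2$ has finite energy from some time on. Thus, when $\mathcal H_1$ and $\mathcal H_3$ are infinite-dimensional, a path on that sphere is asymptotic to such a neuron if and only if it is asymptotic to a path of finite energy.

*Remark 3:* Three is the least number of spectral points that permits nonconvergence from orthonormal initial weights. With two, $H=e^{2\lambda_1t}B+e^{2\lambda_2t}(I-B)$ for a fixed operator $0\le B\le I$, and $S=H^{-1/2}$. Each block of $W$ is then a fixed partial isometry times a uniformly bounded, pointwise convergent function of $B$. It therefore converges strongly.

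We now turn to finite networks.

**Theorem 2:** Let the spectrum of $C$ consist of $\lambda_1>\cdots>\lambda_k\ge0$, with arbitrary multiplicities, and let $W_0$ have $p<\infty$ orthonormal columns. The following statements hold with constants depending only on $\lambda_1,\ldots,\lambda_k$.

1) If a neuron stays within distance $\delta>0$ of one eigenspace for all $t\ge0$, then

$$\int_0^\infty|\dot w|\,dt\le K\delta\sqrt p. \tag{12}$$

2) Let $1<j<k$, $0<\delta\le1/2$, and $L\ge8\delta$. Let $p(L,\delta)$ be the least $p$ for which the multiplicities and $W_0$ can be chosen so that some neuron satisfies

$$|w(t)-u_1\cos\phi(t)-u_2\sin\phi(t)|\le\delta\qquad(t\ge0).$$

Here $u_1,u_2$ are orthonormal eigenvectors for $\lambda_j$, and $\phi$ is some continuous function with $\phi(0)=0$ and $\phi(\infty)=L$. Then

$$K^{-1}(L/\delta)^2\le p(L,\delta)\le K(L/\delta)^2. \tag{13}$$

The proof is given in the Appendix.

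## IV. Examples

The following examples are consequences of the theorems and involve no numerical computation.

*Example 1:* Let $C$ have the eigenvalues $3,2,1$, each of infinite multiplicity. The covariance of a stationary time series whose spectral density takes these three values on three bands is of this kind. Choose orthonormal eigenvectors $e_s$ for $3$, $u_1,u_2$ for $2$, and $c_s$ for $1$. Put

$$\gamma(t)=u_1\cos\log(1+t)+u_2\sin\log(1+t).$$

Let the columns of $W_0$ be an orthonormal basis of the closed span of

$$e^{-s}e_s+(1+s)\gamma(s)+e^sc_s,\qquad s=0,1,2,\ldots.$$

The proof of Theorem 1 applies with $\epsilon(t)=1/(1+t)$, which satisfies (14) up to constant factors. It yields a neuron with

$$w(t)=\gamma(t)+O(t^{-1/2}).$$

Its output variance tends to $2$ and its velocity tends to zero, yet it circles forever and has no weak limit.

The learned projector $P=WW^T$ has no weak limit either. Along the times at which $\gamma=u_1$, (15) gives $\langle u_1,Pu_1\rangle\to1$. At the times when $\gamma=u_2$, (16) gives $\langle x,u_1\rangle^2\le K(|x|^2-\langle x,u_1\rangle^2)$ for all $x\in V_t$. At those times, $\langle u_1,Pu_1\rangle\le K/(1+K)<1$.

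*Example 2:* With the same $C$, join a dense sequence of points on the unit sphere of the middle eigenspace by great-circle arcs. Traverse them with speed $1/(1+t)$. Theorem 1 gives a neuron that has every unit vector of this eigenspace as a limit point.

*Example 3:* Let $C=C_{\rm sig}+\sigma^2I$, where $C_{\rm sig}\ge0$ is compact. If $\sigma=0$ or $C_{\rm sig}$ has finite rank, every solution converges. If $C_{\rm sig}$ has infinite rank, every $\sigma>0$ admits a nonconvergent solution. An arbitrarily weak white component in the covariance can therefore destroy global convergence.

*Example 4:* Take the eigenvalues $3,2,1$ and $L=\pi$ in Theorem 2. For large $p$ and suitable finite multiplicities, a neuron can satisfy $|Cw-2w|=O(p^{-1/2})$ at all times and still end within $O(p^{-1/2})$ of $-w(0)$. By (12), this is impossible with a residual that is uniformly $o(p^{-1/2})$.

## V. Conclusions

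Global convergence of Oja's subspace flow extends from matrices to exactly those bounded covariance operators that satisfy conditions a) and b). Compactness is sufficient, but uniform spectral gaps are not. Between two eigenvalues of infinite multiplicity, a neuron can follow any motion in an eigenspace that the energy identity allows. In a finite network with fixed distinct eigenvalues and orthonormal initial weights, the same mechanism produces a drift of order $\delta\sqrt p$ within distance $\delta$ of an interior eigenspace, and no larger order is possible.

## Appendix

### Proof of Theorem 1

Put $a=\lambda_1-\lambda_2$, $b=\lambda_2-\lambda_3$, and $\eta=\frac12\min(a,b)$. Define

$$\epsilon(t)=\int_0^\infty e^{-\eta|t-r|}|\dot\gamma(r)|\,dr>0.$$

Young's inequality gives $\|\epsilon\|_{L^2}\le K\sqrt{\mathcal E}$. Directly from the definition,

$$\epsilon(s)\le e^{\eta|t-s|}\epsilon(t),\qquad |\gamma(t)-\gamma(s)|\le e^{\eta|t-s|}\epsilon(s). \tag{14}$$

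In particular, $\epsilon(t)\le K\|\epsilon\|_{L^2(t,\infty)}$.

For integers $0\le s\le N$, choose orthonormal vectors $e_s\in\mathcal H_1$ and $c_s\in\mathcal H_3$. If $N$ is finite, replace $e_N$ by zero. Set

$$x_s(t)=e^{a(t-s)}e_s+\frac{\gamma(s)}{\epsilon(s)}+e^{-b(t-s)}c_s.$$

Let the columns of $W_0$ be an orthonormal basis of the closed span of the linearly independent vectors $x_s(0)$. By Lemma 1, $V_t$ is the closed span of the $x_s(t)$. By (5), every neuron satisfies $\int_0^\infty|\dot w|^2dt\le\lambda_1/2$.

We need two geometric estimates. The first is

$$\operatorname{dist}(\gamma(t),V_t)\le K\epsilon(t). \tag{15}$$

For $t<N$, it follows from (14) on comparing $\gamma(t)$ with $\epsilon(s)x_s(t)$, where $s=\lfloor t\rfloor$. For $t\ge N$, the choice $s=N$ leaves the error $\epsilon(N)e^{-b(t-N)}\le\epsilon(t)$.

For the second, let $Q_s$ be the orthogonal projector onto the span of $e_s$ and $c_s$. Let $t\le N$, and let $n\in\mathcal H_2$ be a unit vector orthogonal to $\gamma(t)$. Then

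$$|\langle x,n\rangle|\le\sum_se^{-\eta|t-s|}|Q_sx|\qquad(x\in V_t). \tag{16}$$

Indeed, a finite sum $x=\sum f_sx_s(t)$ has $|Q_sx|\ge e^{2\eta|t-s|}|f_s|$, while

$$|\langle x_s(t),n\rangle|=\frac{|\langle\gamma(s)-\gamma(t),n\rangle|}{\epsilon(s)}\le e^{\eta|t-s|}.$$

Both sides of (16) are continuous in $x$, so the inequality extends to all of $V_t$.

Now let $w=Wv$ be any neuron. For $s<N$, put $d_s^2=\int_0^\infty|Q_s\dot w|^2dt$. Put $d_N=1$ if $N$ is finite. Then $\sum_s d_s^2\le K$.

For $s<N$, we can write $Q_sw=\varphi_sn_s$, where $\varphi_s$ is a scalar function and $n_s(t)$ is the unit vector along $Q_sx_s(t)$. Then

$$|Q_s\dot w|^2=\dot\varphi_s^2+\varphi_s^2|\dot n_s|^2,\qquad |\dot n_s|=\frac{a+b}{2\cosh((a+b)(t-s))}.$$

Since $|\dot n_s|\ge1/K$ on $[s,s+1]$, there is a point of this interval at which $|\varphi_s|\le Kd_s$. Integrating $\dot\varphi_s$ from that point and using Cauchy–Schwarz gives

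$$|Q_sw(t)|\le K(1+|t-s|)^{1/2}d_s\qquad(t\ge0).$$

This bound is trivial for $s=N$.

Almost everywhere, $\dot\gamma\perp\gamma$, and $\dot\gamma=0$ after time $N$. Hence (16) yields

$$|\langle w,\dot\gamma\rangle|\le|\dot\gamma|\,\rho,\qquad \rho(t)=K\sum_s(1+|t-s|)^{1/2}e^{-\eta|t-s|}d_s. \tag{17}$$

The kernel in this sum has uniformly bounded sums over $s$ and integrals over $t$. By Cauchy–Schwarz, $\|\rho\|_{L^2}^2\le K\sum_sd_s^2\le K$.

Combining (4), (15), and (17), we obtain

$$\left|\frac d{dt}\langle w,\gamma\rangle\right|\le K\epsilon|\dot w|+|\dot\gamma|\rho.$$

Put $m(t)=W(t)^T\gamma(t)$ and $\tau(t)=\|\epsilon\|_{L^2(t,\infty)}+\|\dot\gamma\|_{L^2(t,\infty)}$. All constants above are independent of the unit vector $v$. Integrating and taking the supremum over $v$ therefore gives

$$|m(t')-m(t)|\le K\tau(t)\qquad(t'\ge t).$$

Thus $m(t)$ converges in norm to a vector $v_*$. Since $Wm=P\gamma$,

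$$|W(t)v_*-\gamma(t)|\le|v_*-m(t)|+\operatorname{dist}(\gamma(t),V_t)\le K\tau(t).$$

The right side tends to zero and is at most $K\sqrt{\mathcal E}$. As $W(t)$ is an isometry, $|v_*|=1$. An orthogonal change of basis in $\mathcal N$ makes $Wv_*$ the first column. □

### Proof of Theorem 2

*Part 1).* The case $k=1$ is trivial. Otherwise, let $g$ be the smallest gap between distinct eigenvalues, let $\pi_j$ be the eigenprojectors, and put $Q=I-P$. Define

$$z_j=Q\pi_jw,\qquad \zeta=\sum_j|z_j|.$$

Then $\sum_jz_j=0$ and $\sum_j\lambda_jz_j=\dot w$. From $\dot P=QCP+PCQ$, we obtain

$$\dot z_j=(C-\lambda_j)z_j-2PCz_j+Q\pi_j\dot w. \tag{18}$$

In particular, $|\dot z_j|\le K\zeta$.

By hypothesis, all but one of the $z_j$ have norm at most $\delta$. Since their sum is zero, $\zeta\le K\delta$. Also, $\langle w,Cw\rangle$ stays within $K\delta^2$ of one eigenvalue, so (5) gives $\|\dot w\|_{L^2}\le K\delta$.

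*Step 1: We show that $\|\zeta\|_{L^2}\le K\delta$.* Put $y_m=\sum_j\lambda_j^mz_j$, so that $y_0=0$ and $y_1=\dot w$. By (18),

$$y_{m+1}=(I-2P)Cy_m+QC^m\dot w-\dot y_m.$$

Let $\|\cdot\|_T$ be the norm of $L^2(0,T)$, and put $Z=\delta+\|\zeta\|_T$. Take the inner product of the last identity with $y_{m+1}$, and integrate its final term by parts. The boundary terms are $O(\delta^2)$, and $|y_{m+1}|+|\dot y_{m+1}|\le K\zeta$. Therefore, for $m<k$,

$$\|y_{m+1}\|_T^2\le KZ(\|y_m\|_T+\delta).$$

Induction gives $\|y_m\|_T\le KZ(\delta/Z)^{2^{1-m}}$ for $1\le m<k$. Inverting the Vandermonde matrix gives $\zeta\le K\sum_{m<k}|y_m|$. Hence $1\le K(\delta/Z)^{2^{2-k}}$, so $Z\le K\delta$ uniformly in $T$.

*Step 2: We bound the time that $V_t$ spends far from being invariant.* Let $\kappa(t)=\max_j\|Q\pi_jP\|\le1$. For fixed $\kappa_0\in(0,1)$, we claim that

$$\mathcal B=\{t:\kappa(t)>\kappa_0\}$$

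has measure at most $Kp$, where $K$ may also depend on $\kappa_0$.

Let $E=\pi_1+\cdots+\pi_j$ with $j<k$, and let $\sigma_1(t)\ge\cdots\ge\sigma_p(t)$ be the eigenvalues of $W^TEW$. Then

$$\|QEP\|^2=\max_i\sigma_i(1-\sigma_i).$$

The numbers $\sigma_i/(1-\sigma_i)\in[0,\infty]$ are the max–min values of $|Ex|^2/|(I-E)x|^2$ on $V_t$. For $r\ge0$, the map $e^{rC}$ takes $V_t$ onto $V_{t+r}$ and multiplies this quotient by at least $e^{2gr}$. It therefore multiplies each max–min value by at least the same factor. So each inequality $\sigma_i(1-\sigma_i)>\kappa_0^2/4$ holds for a time of at most $K$. Every $\pi_j$ is a difference of two projectors, each equal to $0$, $I$, or such an $E$. The claim follows.

*Step 3: We integrate $\zeta$.* Put $z_{ij}=\pi_iz_j$. We have $z_j=Qz_j$ and $\|PCQ\|\le K\kappa$. For $i\ne j$, we also have $\|\pi_iQ\pi_j\|\le\|P\pi_j-\pi_jP\|\le2\kappa$. Thus (18) gives

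$$|\dot z_{ij}-(\lambda_i-\lambda_j)z_{ij}|\le K\kappa\zeta\qquad(i\ne j).$$

Since $z_{ii}=-\sum_{j\ne i}z_{ij}$, we have $\zeta\le2\sum_{i\ne j}|z_{ij}|$. Consequently, the Lipschitz function

$$\Phi=\sum_{i<j}|z_{ij}|-\sum_{i>j}|z_{ij}|$$

satisfies $|\Phi|\le K\delta$ and, almost everywhere, $\dot\Phi\ge(g/2-K_1\kappa)\zeta$. Here $K_1\ge g$ depends only on the eigenvalues.

Take $\kappa_0=g/(4K_1)$. By Cauchy–Schwarz and Steps 1 and 2,

$$\frac g4\int_0^\infty\zeta\,dt\le2\sup|\Phi|+K_1\int_{\mathcal B}\zeta\,dt\le K\delta+K|\mathcal B|^{1/2}\|\zeta\|_{L^2}\le K\delta\sqrt p.$$

Since $|\dot w|\le K\zeta$, this proves (12).

*Part 2).* For the upper bound, apply Theorem 1 to the eigenvalues $\lambda_1,\lambda_j,\lambda_k$ and the path with angle $\phi(t)=L\min(t/N,1)$. Its energy is $L^2/N$. The choice $N=\lceil(KL/\delta)^2\rceil$ gives accuracy $\delta$ with $N+1$ neurons.

For the lower bound, project an admissible neuron onto the plane of $u_1,u_2$. The projection has norm at least $1/2$. Its polar angle, chosen continuously, differs from $\phi$ by at most $\arcsin\delta\le2\delta$. The neuron therefore travels a distance of at least $(L-4\delta)/2\ge L/4$. By (12), $L/4\le K\delta\sqrt p$, which completes the proof of (13). □
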